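# Horizon-Free Type I Error Control for Sequential Kernel Conditional Independence Testing via Gaussian Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

The SKCI test of He and Sutherland (2026) bets against conditional independence using estimated conditional mean embeddings. With a constant stake, its known Type I error bound over $T$ rounds is informative only for batch sizes $b\gtrsim T/\varepsilon^2$, where $\varepsilon$ is a small regularizer. We analyze the same test. We first find its exact worst-case drift, without moment assumptions. We then bound the probability of ever rejecting by $\Phi(\Phi^{-1}(\alpha)+R)+O(b^{-1/2}\log b)$, where $R^2$ bounds the sum of squared standardized biases. This holds for bounded kurtosis, a held-out validation batch and stakes bounded away from zero, once $b$ exceeds an explicit multiple of $\log\log(1/\varepsilon)$. That multiple is exact: below it, the Type I error can tend to one. The leading term is optimal, and the remainder is optimal up to logarithms. We also give bounds for arbitrary stakes.

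## 1 Introduction

Can an auditor monitor a pricing system indefinitely, and raise an alarm once prices are seen to depend on a protected attribute given risk? How likely is a false alarm if the regressions behind the audit are learned along the way? These are questions about sequential tests of $H_0:A\perp\!\!\!\perp B\mid C$ with unknown conditional laws.

He and Sutherland (2026) proposed the Sequential Kernel Conditional Independence (SKCI) test for this setting. Their main theorem bounds the conditional mean of each payoff under the null, called the *drift*. Their Type I error bound is exponential in the accumulated drift bounds. With a constant stake, it grows exponentially in the horizon even when the regressions are exact. It also involves $1/(b\varepsilon^2)$, which is $5\times10^{10}$ in their experiments.

We keep their payoff and rejection threshold, and improve the analysis in four ways.

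- We replace the drift bound by the exact worst case, under fewer assumptions (Theorem 4.2).
- We remove the horizon and the regularizer from the Type I error bound, apart from a doubly logarithmic condition on the batch size (Theorem 4.3).
- Products of regression errors enter through the sum of their *squares*. Any polynomial product rate faster than $n^{-1/2}$ then suffices on an infinite horizon (Corollary 4.4).
- We give matching lower bounds, including the exact batch-size threshold (Section 5).

## 2 Background

### 2.1 Betting with Approximately Fair Payoffs

A betting test starts from $W_0=1$ and sets $W_t=W_{t-1}(1+\lambda_tV_t)$, with a predictable stake $\lambda_t\in[0,1]$ and a payoff $V_t\ge-1$. It rejects at time
$$\tau=\inf\{t:W_t\ge1/\alpha\}.$$
If the drift $\delta_t=\mathbb E[V_t\mid\mathcal F_{t-1}]$ is never positive, Ville's inequality gives $P(\tau<\infty)\le\alpha$.

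### 2.2 Guarantees with Estimated Conditionals

Conditional independence cannot be tested with uniform level and nontrivial power unless the null is restricted (Shah and Peters, 2020). The betting tests of Shaer et al. (2023) and Grünwald et al. (2024) are exact when $P_{A\mid C}$ is known. Waudby-Smith et al. (2023) use estimated regressions in a scalar residual-product test, which is valid in the limit of a late start to monitoring.

**Existing bounds and their limits.** The closest results are Theorem 4.2 and Proposition 4.3 of He and Sutherland (2026). For a kernel bounded by $\kappa$, a Berry–Esseen ratio $\rho$ and embedding errors $\delta^{(t)}_{A|C},\delta^{(t)}_{B|C}$, they give
$$\delta_t\le U_t=\frac{C'\rho}{b\varepsilon}+\frac{\sqrt\kappa}{\varepsilon}\|\delta^{(t)}_{A|C}\|\|\delta^{(t)}_{B|C}\|+\frac{C''\kappa^2}{b\varepsilon^2},\qquad P(\tau\le T)\le\alpha e^{\sum_{t\le T}\lambda_tU_t}.\tag{1}$$
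Reyero-Lobo et al. (2026, Theorem 4.2) later obtained a bound of the same exponential form for a resampling test. Massiani et al. (2026) treat general products of approximate e-variables, on horizons over which the accumulated drift vanishes. Martinez-Taboada et al. (2026) study Bentkus-type asymptotic e-values, which are related to a single SKCI round.

### 2.3 Challenges on an Unbounded Horizon

Gaussian calibration can leave a positive drift that never dies out, so adding up drifts cannot give a general infinite-horizon result. We instead weigh each round's calibration error against the loss in $\sqrt{W_t}$ caused by that round's volatility. Regression bias is removed beforehand by a Gaussian change of measure.

The cost of that change of measure is the Gaussian trade-off function of Dong et al. (2022). Its validity for adaptively chosen shifts is due to Smith and Thakurta (2022) and Koskela et al. (2022).

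## 3 Methodology

We recall SKCI and state our assumptions. The observations $Z=(A,B,C)$ are i.i.d. and satisfy $H_0$. They arrive as an initial training set $\mathcal Y_{-1}$ and batches $\mathcal Y_0,\mathcal Y_1,\dots$ of size $b$, generating the filtration $(\mathcal F_t)$. Round $t\ge1$ trains on $\mathcal Y_{-1},\dots,\mathcal Y_{t-2}$, validates on $\mathcal Y_{t-1}$ and bets on $\mathcal Y_t$.

**The score.** Given feature maps into separable Hilbert spaces and estimated conditional mean embeddings, put
$$\psi_t(Z)=\big(\phi_A(A)-\mu^{(t)}_{A|C}(C)\big)\otimes\big(\phi_B(B)-\mu^{(t)}_{B|C}(C)\big)\otimes\phi^{(t)}_C(C).$$
As in (1), the estimates, $\phi_C^{(t)}$ and $\lambda_t$ may be chosen by any $\mathcal F_{t-1}$-measurable rule. Let $m_t$ be the training average of $\psi_t$, let $S_t=\|m_t\|^2$, and define
$$g_t=\frac{\langle m_t,\psi_t\rangle}{S_t+\varepsilon},\qquad V_t^{\rm raw}=\frac1b\sum_{z\in\mathcal Y_t}g_t(z),\qquad \hat\sigma_t^2=\frac1{b^2}\sum_{z\in\mathcal Y_{t-1}}g_t(z)^2 .$$

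**The shift.** Let $N$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. For $\sigma>0$, define $\xi_\sigma$ by $\sigma\,\mathbb E(N-\xi_\sigma)_+=1$. Set $\gamma(\sigma)=1+\sigma\xi_\sigma$ and $\gamma(0)=0$. The payoff is
$$V_t=\max\{V_t^{\rm raw}-\gamma(\hat\sigma_t),-1\}.$$

**Bias and scale.** Write $\mathbb E_Z$ for expectation over a fresh observation. Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $V_t^{\rm raw}$ given $\mathcal F_{t-1}$. Define
$$\Delta_t=\mathbb E_Z\big[\|\delta^{(t)}_{A|C}(C)\|\,\|\delta^{(t)}_{B|C}(C)\|\big],\qquad \nu_t=\frac{(\mu_t)_+}{\sigma_t},\qquad \zeta_t=\frac{(\sigma_t-\hat\sigma_t)_+}{\sigma_t},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. The quantity $\Delta_t$ is at most the product of the $L^2$ regression errors, and so at most the product in (1). We also use the observable quantities
$$s_t^2=\frac{\kappa S_t}{b(S_t+\varepsilon)^2},\qquad p_t=e^{-1/(32s_t^2)}\le e^{-b\varepsilon/(8\kappa)}\le1 .$$

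**Assumptions.**

- **(B)** $\|\psi_t\|^2\le\kappa$ and $\|\phi_C^{(t)}\|\le1$.
- **(K)** For some $K\ge2$, all $t$ and both $a\in\{0,\mu_t\}$, we have $\mathbb E_Z(g_t-a)^4\le K\big(\mathbb E_Z(g_t-a)^2\big)^2$.
- **(H)** The validation batch is held out: $\psi_t$ is $\mathcal F_{t-2}$-measurable. The stake may still depend on that batch.

The hypotheses of (1) include (B) and imply (K). Indeed, their variance lower bound implies that, for some $v\in(0,\kappa]$,
$$\operatorname{Var}_Z\langle m_t,\psi_t(Z)\rangle\ge vS_t.\tag{2}$$
Since $|\langle m_t,\psi_t\rangle|\le\sqrt{\kappa S_t}$, this gives (K) with $K=4\kappa/v$.

Condition (H) is the separation that He and Sutherland describe when analyzing $\hat\sigma_t$. It can fail in their implementation, where validation data feed back into kernel tuning. Theorem 4.2 and Theorem 4.3(a) do not use it.

## 4 Theoretical Analysis

We describe the shift, determine the worst-case drift, and then bound the Type I error. The proofs of the lemma and the two theorems are in Appendix A.

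### 4.1 Two Regimes of the Calibrating Shift

The derivative formula below is from He and Sutherland (2026).

**Lemma 4.1 (Shift Regimes).** The function $\gamma$ is nonnegative and convex, with derivative $\Lambda(\sigma)=\varphi(\xi_\sigma)/\bar\Phi(\xi_\sigma)$.

1. If $\sigma\le\sqrt{2\pi}$, then $\gamma(\sigma)\le\sigma/2$ and $\Lambda(\sigma)\le1$. If $\sigma\le1$, then also $\xi_\sigma\le-1/(2\sigma)$ and $\Lambda(\sigma)\le e^{-1/(8\sigma^2)}$.
2. If $\sigma>\sqrt{2\pi}$, then $\xi_\sigma>0$, $\Lambda(\sigma)\le1+\xi_\sigma$ and $\log\sigma\le3(1+\xi_\sigma)^2$.

### 4.2 The Exact Worst-Case Drift

Let $L=\frac12\sqrt{\kappa/\varepsilon}$. For $\beta\in[0,1]$, define $\mathcal D(\beta)=\mathbb E\max\{L\bar e,-1\}$, where $\bar e$ is the average of $b$ independent signs with mean $\beta$.

**Theorem 4.2 (Exact Drift Bound).** Under (B) alone, with $\beta_t=\min\{1,\Delta_t/\sqrt\kappa\}$,
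$$\delta_t\le\mathcal D(\beta_t)\le\frac{\Delta_t}{2\sqrt\varepsilon}+\sqrt{\frac{\kappa}{b\varepsilon}}\;e^{-2b\varepsilon/\kappa}.$$
For every $b$, every $\varepsilon\le\kappa$ and every value of $\beta_t$, some instance attains equality in the first inequality.

For $\varepsilon\le\kappa$, the first term on the right is smaller than the regression term in (1). The second is at most $\kappa^2/(3b\varepsilon^2)$ and decays exponentially in $b$. No Berry–Esseen term is needed.

### 4.3 Type I Error on an Unbounded Horizon

Write
$$\Psi_R(\alpha)=\Phi(\Phi^{-1}(\alpha)+R),\qquad \eta=\sqrt{K/b},\qquad K_*=\frac1{\log\frac K{K-1}}\in(K-1,K).$$
Let $\mathcal E_R=\{\tau<\infty,\ \sum_{t\le\tau}\nu_t^2\le R^2\}$ be the event that the test rejects while the squared standardized biases sum to at most $R^2$.

**Theorem 4.3 (Horizon-Free Type I Error).** Assume (B) and (K). Let $\alpha\in(0,1)$ and $R,x\ge0$.

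**(a)** For arbitrary stakes,
$$P\Big(\mathcal E_R,\ \sum_{t\le\tau}p_t(\eta+\zeta_t)\le x\Big)\le\Psi_R(\alpha)+C_1(\eta+x).$$

**(b)** Under (H), for arbitrary stakes,
$$P\Big(\mathcal E_R,\ \sum_{t\le\tau}p_t\le x\Big)\le\Psi_R(\alpha)+C_1\eta(1+x).$$

**(c)** Assume (H) and $\lambda_t\ge\lambda_0>0$ for all $t$. If, for some $\iota>0$,
$$b\ge(1+\iota)K_*\log\log(e+\kappa/\varepsilon),\tag{3}$$
then
$$P(\mathcal E_R)\le\Psi_R(\alpha)+C_2\,\eta\log(e+1/\eta).$$

The constant $C_1$ depends only on $\alpha$ and an upper bound on $R$. The constant $C_2$ depends also on $\lambda_0$ and $\iota$.

If either embedding is exact, then $\nu_t=0$ and the leading term is $\alpha$. Since $p_t\le1$, part (b) with $x=T$ covers the first $T$ rounds for every $\varepsilon$ and all stakes.

**Corollary 4.4 (Regression Rates).** Assume (B) and (2), and fix $D>0$ and $a>1/2$. Suppose that $\Delta_t\le D(bt)^{-a}$ for all $t$, on an event of probability at least $1-\varrho$. Then, as $b\to\infty$,
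$$P(\tau<\infty)\le\alpha+\varrho+O\big(b^{1/2-a}+b^{-1/2}\log b\big)$$
in each of the following cases:

1. uniformly in $\varepsilon$, under the hypotheses of Theorem 4.3(c);
2. for fixed $\varepsilon$ and arbitrary stakes, without (H), if $S_t\le D/\log(t+1)$ for all $t$ on the same event.

*Proof.* By (2) and inequality (4) in Appendix A, $\nu_t^2\le b\Delta_t^2/v$. We can therefore take $R=O(b^{1/2-a})$, and $\Psi_R(\alpha)\le\alpha+R$. The first case follows from (c). In the second, $p_t\le(t+1)^{-b\varepsilon^2/(32\kappa D)}$. Thus $\sum_tp_t$ is exponentially small in $b$, and (a) applies. ∎

By contrast, the Type I bound in (1) diverges as $T\to\infty$ whenever $\sum_t\lambda_t=\infty$.

## 5 Worst-Case Examples

Every example in this section has $\kappa=1$ and satisfies (B), (K) and (H). The proofs are in Appendix B.

**Sparse scores.** The constant $K_*$ in (3) cannot be lowered, even for a fixed kernel.

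**Proposition 5.1 (Batch-Size Threshold).** Fix $K\ge2$ and $\iota\in(0,1)$. There are a null law and a fixed kernel with the following property. With exact embeddings and $\lambda_t=1/2$, we have $P(\tau<\infty)\to1$ as $\varepsilon\to0$, whenever $b\le(1-\iota)K_*\log\log(1/\varepsilon)$.

**Adaptive kernels.** The remaining examples fit $\phi_C^{(t)}$ to the training set, as both (1) and Theorem 4.3 allow.

**Proposition 5.2 (Leading Term, Remainder and Stakes).** Let $K=2$ and $\varepsilon<1/16$.

1. For every $b$ and $R$, the supremum of $P(\tau<\infty)$ over instances with $\lambda_t=1/2$ and $\sum_t\nu_t^2\le R^2$ is at least $\Psi_R(\alpha)$.
2. For large $b$ and $\varepsilon=b^{-2}$, some instance with exact embeddings and $\lambda_t\ge1/4$ has $P(\tau<\infty)\ge\alpha+c_\alpha/(\sqrt b\log b)$, where $c_\alpha>0$ depends only on $\alpha$.
3. For every $b$, some instance with exact embeddings and unrestricted stakes has $P(\tau<\infty)=1$.

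The last statement shows that the stake condition cannot be deleted from Theorem 4.3(c).

## 6 Discussion

With a held-out validation batch and stakes bounded below, the batch size that SKCI needs for Type I error near $\alpha$ at all times is asymptotically $K_*\log\log(1/\varepsilon)$. In the worst case, regression error then acts like a single Gaussian mean shift of size $R$.

We have not optimized $C_1$ and $C_2$, so the results do not certify a numerical level at a batch size such as $20$. The bound $R$ depends on the unknown regression errors, as (1) does. Finally, a lower bound on the stakes may cost power against weak alternatives. Parts (a) and (b) avoid that restriction.

## Appendix A. Proofs of the Upper Bounds

We first treat the shift and the drift. Theorem 4.3 then takes four steps: we remove the bias, decompose one round, control the validation estimate, and combine the rounds.

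We use three published inequalities. Let $X$ be the standardized sum of $b$ i.i.d. variables with kurtosis at most $K$. Their third standardized absolute moment is then at most $\sqrt K$. Below, $C_0$ is a universal constant.

- **Rio (2009).** If $X$ is realized as a nondecreasing function of a standard normal $N$, then $\|X-N\|_2\le C_0\eta$.
- **Nagaev (1965).** For all $y$, $|P(X\le y)-\Phi(y)|\le C_0\eta(1+|y|)^{-3}$.
- **von Bahr and Esseen (1965).** Martingale differences satisfy $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$ for $1\le p\le2$.

### A.1 The Shift and the Drift

*Proof of Lemma 4.1.* Let $r(\xi)=\mathbb E(N-\xi)_+=\varphi(\xi)-\xi\bar\Phi(\xi)$, so that $r'=-\bar\Phi$. Differentiating $r(\xi_\sigma)=1/\sigma$ gives
$$\gamma'(\sigma)=\Lambda(\sigma)=\mathbb E[N\mid N>\xi_\sigma],$$
which increases with $\sigma$. Since $r(\xi)\ge-\xi$, we have $\gamma\ge0$. Also, $\xi_\sigma=0$ exactly when $\sigma=\sqrt{2\pi}$.

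If $\xi_\sigma\le0$, then $\gamma(\sigma)=\sigma\mathbb E(\xi_\sigma-N)_+\le\sigma/2$ and $\Lambda(\sigma)\le2\varphi(\xi_\sigma)\le e^{-\xi_\sigma^2/2}$. For $\sigma\le1$, it follows that $\sigma\xi_\sigma=\gamma(\sigma)-1\le-1/2$.

If $\xi_\sigma>0$, the mean excess $\Lambda(\sigma)-\xi_\sigma$ is at most $\mathbb E[N\mid N>0]<1$. Finally, $1/\sigma\ge\bar\Phi(\xi_\sigma+1)\ge\varphi(\xi_\sigma+2)$, which gives the bound on $\log\sigma$. ∎

*Proof of Theorem 4.2.* Under $H_0$, the true residuals are centered and independent given $C$. Hence, as He and Sutherland observed,
$$\mathbb E_Z\psi_t=\mathbb E_Z\big[\delta^{(t)}_{A|C}(C)\otimes\delta^{(t)}_{B|C}(C)\otimes\phi^{(t)}_C(C)\big].$$
It follows that
$$\mu_t\le\frac{\sqrt{S_t}\,\Delta_t}{S_t+\varepsilon},\qquad |g_t|\le\sqrt b\,s_t\le L,\qquad \sigma_t\le s_t.\tag{4}$$
In particular, $\mu_t\le L\beta_t$.

We use the convexity comparison of Hoeffding (1963). For each $z\in\mathcal Y_t$, independently draw a sign with conditional mean $g_t(z)/L$. Given $\mathcal F_{t-1}$, these signs are i.i.d. with mean at most $\beta_t$. Drop the nonnegative shift and apply Jensen's inequality to the nondecreasing convex function $\max\{\cdot,-1\}$. This gives $\delta_t\le\mathcal D(\beta_t)$. By Hoeffding's inequality,
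$$\mathcal D(\beta)=L\beta+\mathbb E(-1-L\bar e)_+\le L\beta+\int_1^\infty e^{-by^2/(2L^2)}dy\le L\beta+L\sqrt{\frac{\pi}{2b}}\,e^{-b/(2L^2)},$$
which implies the second bound.

For equality, let $A,B$ be signs with mean $\sqrt\beta$ and let $C$ be uniform on $[0,1]$, all independent. Use the features $\kappa^{1/4}A$ and $\kappa^{1/4}B$, and estimate both embeddings by zero. Let $\phi_C^{(t)}$ equal $A_iB_i\sqrt{\varepsilon/\kappa}$ at each training value $C_i$, zero at the validation values, and one elsewhere. Then $m_t=\sqrt\varepsilon$, $\hat\sigma_t=0$ and $\Delta_t=\sqrt\kappa\beta$. On fresh data, $g_t=LAB$ almost surely. ∎

### A.2 Removing the Bias

Fix $u\in(0,1/2]$. For parts (a) and (b), take $u=\lambda_0=1/2$, without imposing any condition on the stakes. For part (c), choose $u$ so that
$$\frac{1+u}{1+\iota}\le1-5u.\tag{5}$$
In the rest of this appendix, $\lesssim$ hides constants depending only on $u$, $\lambda_0$ and an upper bound on $R$. We may assume that $\eta$ is smaller than any fixed positive constant of this kind, since the theorem is otherwise trivial.

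Set $\psi_t=0$ from the first round in which a sum in the relevant event would exceed its bound. This preserves predictability. In (b) and (c) it also preserves (H), because $\nu_t$ and $p_t$ are then $\mathcal F_{t-2}$-measurable. We may therefore assume that the bounds on the sums always hold. It suffices to bound $P(\tau\le T)$ uniformly over finite $T$.

Let $X_t=(V_t^{\rm raw}-\mu_t)/\sigma_t$, and add an independent uniform variable to each round. The randomized quantile transform gives an $\mathcal F_t$-measurable $N_t$ such that, given $\mathcal F_{t-1}$, $N_t$ is standard normal and $X_t$ is a nondecreasing function of $N_t$. If $\sigma_t=0$, take $X_t=N_t$ to be a fresh standard normal.

Put $\Gamma=2C_0e^{2R^2}$ and $\theta_t=(1+\Gamma\eta)\nu_t$. For small $\eta$, we have $\theta_t\le2\nu_t\le2R$. Define
$$\ell_t=e^{-\theta_tN_t-\theta_t^2/2},\qquad \frac{dQ}{dP}=\prod_{t=1}^T\ell_t,\qquad G_t=N_t+\theta_t,\qquad Y_t=X_t+\nu_t,$$
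and set $\ell_0=1$. Under $Q$, the variable $G_t$ is standard normal given $\mathcal F_{t-1}$. Each fixed conditional moment of $\ell_t$ under $P$ is $\lesssim1$.

**Lemma A.1 (Gaussian Tilt).** Conditionally on $\mathcal F_{t-1}$, for every $E\in\mathcal F_t$,
$$\mathbb E_QY_t\le0,\qquad \mathbb E_Q\big[|Y_t-G_t|\mathbf 1_E\big]\lesssim\eta\,P(E)^{1/4}.\tag{6}$$
Moreover, if $Q(\tau\le T)\le\alpha+y$ with $y\ge0$, then
$$P(\tau\le T)\le\Psi_R(\alpha)+\Gamma R\eta+y/\alpha.\tag{7}$$

*Proof.* Since $X_t-N_t$ is centered under $P$, Rio's inequality gives
$$\mathbb E_Q(X_t-N_t)=\mathbb E[(X_t-N_t)(\ell_t-1)]\le C_0\eta\sqrt{e^{\theta_t^2}-1}\le\Gamma\eta\nu_t.$$
As $\mathbb E_QN_t=-\theta_t$, the first claim follows. The second follows from $\|Y_t-G_t\|_2\lesssim\eta$ and Hölder's inequality with exponents $2,4,4$.

Let $R'=(1+\Gamma\eta)R$. Append an independent standard normal $N_{T+1}$, tilted by $\theta_{T+1}=(R'^2-\sum_{t\le T}\theta_t^2)^{1/2}$. This does not change $Q$ on $\mathcal F_T$. Successive conditioning shows that, under $P$, the sum $\sum_{t\le T+1}\theta_tN_t$ has the moment generating function of $\mathcal N(0,R'^2)$. The Neyman–Pearson lemma therefore gives
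$$P(\tau\le T)\le\Psi_{R'}\big(Q(\tau\le T)\big).$$
The function $\Psi_{R'}$ is concave with values in $[0,1]$, so its slope beyond $\alpha$ is at most $1/\alpha$. It is also $1$-Lipschitz in $R'$. This proves (7). ∎

### A.3 Decomposition of One Round

Let $F_t=1+\lambda_tV_t$ and $q_t=\min\{1,\sigma_t^2\}$. Let $\mathcal B_t=\{\hat\sigma_t<u\sigma_t\}$ be the event that the scale is badly underestimated.

**Lemma A.2 (One Round).** There are $\mathcal F_t$-measurable $M_t,J_t\ge0$ with $F_t\le M_te^{J_t}$, and a constant $c_0=c_0(\lambda_0)\in(0,1)$, such that conditionally on $\mathcal F_{t-1}$:

1. $\mathbb E_QM_t\le1$;
2. $\mathbb E_Q\sqrt{M_t}\le e^{-c_0q_t}$ if $\lambda_t\ge\lambda_0$;
3. $\mathbb E_Q\min\{1,J_t\}\lesssim p_t(\eta+\zeta_t)$;
4. $\mathbb E_Q[J_t+J_t^{1+u}]\lesssim q_t\big(\eta+\zeta_t+\mathbf 1_{\mathcal B_t}\log^{1+u}(e+\kappa/\varepsilon)\big)$.

*Proof.* We omit the index $t$. If $\sigma=0$, then $\mu\le0$ because $\nu$ is finite, so $M=1$ and $J=0$ work. Otherwise put $\xi=\xi_\sigma$ and
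$$h(x)=1-\lambda+\lambda\sigma(x-\xi)_+,\qquad d=\frac{(\gamma(\sigma)-\gamma(\hat\sigma))_+}{\sigma}.$$
Convexity of $\gamma$ gives $d\le\Lambda(\sigma)\zeta$. Since $\mu\le\sigma\nu$, we have $F\le\bar F:=h(Y+d)$. The ideal factor $F^*=h(G)$ satisfies $\mathbb E_QF^*=1$.

**Case 1: $\sigma\le\sqrt{2\pi}$.** We have
$$(\xi-Y)_+-(\xi-G)_+\le|Y-G|\mathbf 1\{X<\xi\}.$$
Combining this with $(x-\xi)_+=x-\xi+(\xi-x)_+$ and (6) gives
$$a:=(\mathbb E_Q\bar F-1)_+\lesssim\sigma\big[\Lambda(\sigma)\zeta+\eta P(X<\xi)^{1/4}\big].$$

If $\sigma\le1$, then Lemma 4.1, the bound $\mathbb EX^4\le3+\eta^2\le4$, and Hoeffding's inequality with (4) give
$$\Lambda(\sigma)\le e^{-1/(8\sigma^2)},\qquad P(X<\xi)\le\min\{64\sigma^4,\,e^{-1/(8s^2)}\}.$$
If $\sigma>1$, then $q=1$ and $p\ge e^{-1/32}$. In both situations, $a\lesssim\min\{p,q\}(\eta+\zeta)$. Thus $J=a$ and $M=\bar Fe^{-a}$ satisfy claims 1, 3 and 4.

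For claim 2, note that $Q(Y\ge1)\ge\bar\Phi(2)-\mathbb E_Q|Y-G|\ge\bar\Phi(2)/2$ for small $\eta$. On this event, $\bar F\ge h(1)\ge1+\lambda_0\sigma/2$. For small enough $c_0$, therefore,
$$\mathbb E_Q\sqrt{\bar F}=\tfrac12(1+\mathbb E_Q\bar F)-\tfrac12\mathbb E_Q\big(\sqrt{\bar F}-1\big)^2\le1+\tfrac a2-c_0q\le e^{a/2-c_0q}.$$

**Case 2: $\sigma>\sqrt{2\pi}$.** Here $q=1$, $p\ge e^{-1/32}$ and $\xi>0$. Define
$$\tilde F=\min\{\bar F,F^*\vee1\},\qquad j=(\log_+\bar F-\log_+F^*)_+,\qquad D=(\bar F\wedge1-F^*\wedge1)_+.$$
Then $\bar F=\tilde Fe^j$ and $\tilde F\le F^*+D$. With $c_1=\lambda_0^2/32$, set
$$a=\frac{\mathbb E_QD}{2c_1},\qquad M=\tilde Fe^{-a},\qquad J=j+a.$$
Claim 1 holds because $a\ge\mathbb E_QD$.

The factor $F^*$ equals $1-\lambda$ with $Q$-probability at least $1/2$. If $\lambda\ge\lambda_0$, the square-root identity from Case 1 gives $\mathbb E_Q\sqrt{F^*}\le1-2c_1$. Hence
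$$\mathbb E_Q\sqrt{\tilde F}\le1-2c_1+\sqrt{\mathbb E_QD}\le1-c_1+a/2.$$
This proves claim 2, provided $c_0\le c_1$.

For the other two claims, let $\omega(y)=y\wedge1+\log_+y+(\log_+y)^{1+u}$ and $\Omega=\omega\circ h$. The function $\Omega$ is continuous, nondecreasing and constant below $\xi$. Since $D\le1$ and $D+j+j^{1+u}\le(\omega(\bar F)-\omega(F^*))_+$,
$$\mathbb E_Q[J+J^{1+u}]\lesssim\mathbb E_Q\big(\omega(\bar F)-\omega(F^*)\big)_+=\int_\xi^\infty Q(G\le x<Y+d)\,d\Omega(x).\tag{8}$$

Suppose first that $\mathcal B$ fails, so that $\zeta\le1-u$. For $x\ge\xi$, Lemma 4.1 gives $d\le(1+x)\zeta$, and hence $x-d\ge u(1+x)-1$. Put $y=x-d-\theta$. As $Y\le X+\theta$,
$$Q(G\le x<Y+d)\le Q(x-d<G\le x)+Q(N\le y<X).$$
The first term is $\lesssim\zeta(1+x)^{-3}$, by the decay of the Gaussian density.

For the second term, write $\{X>y\}=\{N>y'\}$, where $\Phi(y')=P(X\le y)$. We have $y\ge u(1+x)-1-2R$. For small $\eta$, Nagaev's inequality then gives $y'\ge-2-2R$, so $\ell\lesssim1$ on $\{N>y'\}$. Applying Nagaev's inequality again,
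$$Q(N\le y<X)\lesssim\big(\Phi(y)-P(X\le y)\big)_+\lesssim\eta(1+|y|)^{-3}\lesssim\eta(1+x)^{-3}.$$

Next, $h(x)\le\sigma(1+x)$ and $u\le1/2$, so Lemma 4.1 gives $\Omega(x)\lesssim(1+\xi)^3+\log^{3/2}(e+x)$. Consequently,
$$\int_\xi^\infty(1+x)^{-3}d\Omega(x)\le3\int_\xi^\infty\frac{\Omega(x)}{(1+x)^4}\,dx\lesssim1,$$
uniformly in $\sigma$. So (8) is $\lesssim\eta+\zeta$, which proves claims 3 and 4 off $\mathcal B$.

On $\mathcal B$, claim 3 is trivial because $\zeta\ge1/2$. For claim 4, we have $\bar F\le(2+\sigma)(1+|Y|)$ and $\mathbb E_Q|Y|\lesssim1$. Thus (8) is $\lesssim\mathbb E_Q\omega(\bar F)\lesssim\log^{1+u}(e+\sigma)$. Finally, $\sigma\le\sigma^2\le\kappa/\varepsilon$ by (4). ∎

### A.4 Bounding the Validation Error

**Lemma A.3 (Validation).** Under (H),
$$\mathbb E_Q[\zeta_t\mid\mathcal F_{t-2}]\lesssim\eta,\qquad Q(\mathcal B_t\mid\mathcal F_{t-2})\lesssim e^{-(1-4u)b/K_*}.$$

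*Proof.* Condition on $\mathcal F_{t-2}$, and assume $\sigma_t>0$, since both claims are otherwise trivial. Under $P$, the variables $U=g_t(z)^2/\mathbb E_Zg_t^2$ for $z\in\mathcal Y_{t-1}$ are i.i.d., with $\mathbb EU=1$ and $\mathbb EU^2\le K$. Their average satisfies $\bar U\le\hat\sigma_t^2/\sigma_t^2$. Hence $\zeta_t\le|1-\bar U|$ and $\mathbb E\zeta_t^2\le\eta^2$. Cauchy–Schwarz with the density $\ell_{t-1}$ gives the first claim.

For $w>0$, the function $f(x)=\int_0^we^{-xy}dy$ is convex and decreasing. Jensen's inequality under the size-biased law of $U$ gives
$$1-\mathbb Ee^{-wU}=\mathbb E[Uf(U)]\ge f(K)=\frac{1-e^{-wK}}K.$$
Take $w=1/(uK)$. Chernoff's bound yields
$$P(\mathcal B_t)\le P(\bar U<u^2)\le\Big[e^{u/K}\Big(1-\frac1K\Big)\Big(1+\frac{e^{-1/u}}{K-1}\Big)\Big]^b\le e^{-(1-3u)b/K_*}.$$
Here we used $e^{-1/u}\le u$, $K-1\ge K/2$ and $K\ge K_*$. By Hölder's inequality, $Q(\mathcal B_t)\le\|\ell_{t-1}\|_{1/u}P(\mathcal B_t)^{1-u}$, which gives the second claim. ∎

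### A.5 Proof of Theorem 4.3

Let $\Pi_t=\prod_{i\le t}M_i$, a nonnegative $Q$-supermartingale, and let $\Sigma_t=\sum_{i\le t}J_i$. On $\{\tau\le T\}$ we have $\alpha\Pi_\tau\ge e^{-\Sigma_\tau}$, and so
$$1\le\alpha\Pi_\tau+\sum_{t\le\tau}\min\{1,J_t\}.\tag{9}$$

**Parts (a) and (b).** Optional stopping and Lemma A.2 give
$$Q(\tau\le T)-\alpha\lesssim\mathbb E_Q\sum_{t\le T}p_t(\eta+\zeta_t).$$
In (a), the right side is at most $x$. In (b), $p_t$ is $\mathcal F_{t-2}$-measurable, so the right side is $\lesssim\eta x$ by Lemma A.3. Both parts now follow from (7).

**Part (c).** By (3) and (5),
$$e^{-(1-4u)b/K_*}\log^{1+u}(e+\kappa/\varepsilon)\le e^{-ub/K_*}\le e^{-u/\eta^2}\lesssim\eta.$$
Since $q_t$ is $\mathcal F_{t-2}$-measurable, Lemmas A.2 and A.3 give
$$\mathbb E_Q[J_t+J_t^{1+u}\mid\mathcal F_{t-2}]\lesssim\eta q_t.\tag{10}$$
Let $\Theta_t=\sum_{i\le t}q_i$, which is also $\mathcal F_{t-2}$-measurable, and let $\bar\Theta=(2/c_0)\log(e+1/\eta)\ge1$. We split $\{\tau\le T\}$ into three events.

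*Early rejection: $\Theta_\tau\le\bar\Theta$.* By (9), this event has $Q$-probability at most
$$\alpha+\mathbb E_Q\sum_{t\le T}J_t\mathbf 1\{\Theta_t\le\bar\Theta\}.$$
By (10), the second term is $\lesssim\eta\bar\Theta$.

*Late rejection with small errors: $\Theta_\tau>\bar\Theta$ and $\Sigma_\tau\le c_0\Theta_\tau$.* On this event, $\Pi_\tau\ge e^{-c_0\Theta_\tau}$. The $Q$-supermartingale $\sqrt{\Pi_t}\,e^{c_0\Theta_t}$ therefore reaches $e^{c_0\bar\Theta/2}\ge1/\eta$. By Ville's inequality, this has probability at most $\eta$.

*Late rejection with large errors: $\Theta_\tau>\bar\Theta$ and $\Sigma_\tau>c_0\Theta_\tau$.* For some integer $k\ge0$ we have $2^k<\Theta_\tau\le2^{k+1}$, and then
$$\sum_{t\le T}J_t\mathbf 1\{\Theta_t\le2^{k+1}\}>c_02^k.\tag{11}$$
Subtract from each summand its $Q$-conditional mean given $\mathcal F_{t-2}$. By (10), these means total at most $c_02^{k-1}$ when $\eta$ is small. The centered terms are martingale differences along the even indices, and separately along the odd indices. By (10) and the von Bahr–Esseen inequality, their sum has $(1+u)$-th absolute moment $\lesssim\eta2^k$. Markov's inequality shows that (11) has probability $\lesssim\eta2^{-ku}$. The sum over $k$ is $\lesssim\eta$.

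Altogether, $Q(\tau\le T)-\alpha\lesssim\eta\log(e+1/\eta)$. Apply (7) and let $T\to\infty$. ∎

## Appendix B. Proofs for the Examples

### B.1 Proof of Proposition 5.1

Let $A,B$ be fair signs and let $C\sim\mathrm{Bernoulli}(1/K)$, all independent. Identity features and exact embeddings give $\psi=ABC$, which has kurtosis $K$. Take $|\mathcal Y_{-1}|=b$ and $T=\lfloor\varepsilon^{-1/2}/b\rfloor$. If $t\le T$ and $m_t\ne0$, then $m_t^2\ge(bt)^{-2}\ge\varepsilon$.

Call round $t$ *lucky* if $\psi$ vanishes on $\mathcal Y_{t-1}$ and its sum over $\mathcal Y_t$ is nonzero with the sign of $m_t$. We count $m_t=0$ as positive here. By symmetry, the conditional probability of this event given $\mathcal F_{t-2}$ is a constant
$$p\ge\frac{(1-1/K)^b}{4K}\ge\frac{(\log(1/\varepsilon))^{-(1-\iota)}}{4K}.$$
Even rounds are therefore lucky independently of one another. Since $pT\to\infty$, at least $pT/4$ rounds are lucky with probability tending to one.

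Call round $t$ *typical* if $0<|m_t|\le T^{-1/4}$, an event in $\mathcal F_{t-2}$. Chebyshev's inequality gives $P(|m_t|>T^{-1/4})\le\sqrt T/t$. Also, $P(m_t=0)\to0$ as $t\to\infty$, uniformly in $b$. The expected number of lucky rounds that are not typical is thus $o(pT)$. With probability tending to one, at least $pT/8$ rounds are both lucky and typical.

In such a round, the shift is zero and $V_t^{\rm raw}\ge1/(2b|m_t|)$, so $F_t\ge T^{1/4}/(4b)$. Every other round has $F_t\ge1/2$. Hence
$$\log W_T\ge T\Big(\frac p8\log\frac{T^{1/4}}{4b}-\log2\Big).$$
The first term in parentheses is at least a positive multiple of $(\log(1/\varepsilon))^\iota$, so the right side tends to infinity. ∎

### B.2 Proof of Proposition 5.2

Let $A,B$ be fair signs and let $C$ be uniform on $[0,1]$, all independent. Use identity features for $A$ and $B$, and estimate both embeddings by $-a$, where $0\le a\le1/4$. Let $\chi$ be either the constant $1$ or the indicator of $[0,1/2]$.

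For $|m|\le\sqrt\varepsilon$, let $\phi_C^{(t)}$ equal $m/((A_i+a)(B_i+a))$ at each training value $C_i$, and $\chi/2$ elsewhere. Then (B) holds with $\kappa=1$, and $m_t=m$. Off the training set,
$$g_t=w_t(A+a)(B+a)\chi(C),\qquad w_t=\frac{m}{2(m^2+\varepsilon)}.$$
We can thus realize any $\mathcal F_{t-2}$-measurable $w_t$ with $|w_t|\le1/(4\sqrt\varepsilon)$. Condition (K) holds with $K=2$ if $a=0$, or if $\chi=1$ and $a$ is small.

**Part 1.** We discretize the classical goal-reaching strategy of Kulldorff (1993). Let $f>0$ be smooth, with compactly supported derivative and $\mathbb Ef(N)=1$. The function
$$H(s,x)=\log\mathbb Ef(x+\sqrt{1-s}\,N)$$
has bounded derivatives on $[0,1]\times\mathbb R$ and satisfies $H_s=-\frac12(H_{xx}+H_x^2)$.

Fix $b$ and let $T\to\infty$. Take $\chi=1$, $a^2=R/\sqrt{bT}$ and
$$y_t=\frac1{\sqrt{bT}}\sum_{\mathcal Y_t}(A+a)(B+a),\qquad x_t=\sum_{i=1}^ty_i,\qquad w_t=2\sqrt{b/T}\,H_x\big(\tfrac{t-1}T,x_{t-2}\big).$$
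Here $x_{-1}=x_0=0$, and $w_t=0$ after round $T$. Then $\nu_t^2\le ba^4=R^2/T$. Moreover,
$$|y_t|=O(T^{-1/2}),\qquad\mathbb Ey_t=R/T,\qquad\mathbb Ey_t^2=1/T+O(T^{-3/2}).$$

For large $T$, truncation is inactive, and the shift is exponentially small by Lemma 4.1. By Taylor's formula, the increment of $H(t/T,x_t)$ minus $\log F_t$ equals
$$\Big[H_x-H_x\big(\tfrac{t-1}T,x_{t-2}\big)\Big]y_t+\tfrac12(H_{xx}+H_x^2)\big(y_t^2-\tfrac1T\big)+O(T^{-3/2}),$$
where the unmarked derivatives are evaluated at $(\frac{t-1}T,x_{t-1})$. This expression is $O(1/T)$, and its conditional mean is $O(T^{-3/2})$. Its sum over $t\le T$ therefore tends to zero in $L^2$. By the central limit theorem,
$$W_T\Rightarrow f(N+R).\tag{12}$$

For any $z>-\Phi^{-1}(\alpha)$, we may choose $f>1/\alpha$ on $[z,\infty)$. The rejection probability is then at least $\Phi(R-z)-o(1)$. Letting $z$ decrease to $-\Phi^{-1}(\alpha)$ proves part 1.

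**Part 2.** Take $a=0$. Consider a single round with $\chi=\mathbf 1_{[0,1/2]}$ and $w_t=2\sqrt{\pi b}$, which is available for large $b$. In this round $\sigma=\sqrt{2\pi}$ and $\gamma(\sigma)=1$. The standardized score $X$ is distributed as a normalized sum of $2b$ fair signs.

Put $D=1-\gamma(\hat\sigma)$ and $\lambda=\frac12+\frac14\operatorname{sign}D$. By symmetry and Stirling's formula,
$$\mathbb E[(\sigma X+D)_+\mid D]\ge\tfrac12\big(D+\sigma\mathbb E|X|\big)=1+\tfrac D2-O(1/b).$$
We have $\hat\sigma^2/\sigma^2\sim(2/b)\,\mathrm{Bin}(b,1/2)$. Hence $\sqrt bD$ is bounded in $L^2$ and, by the delta method, converges to a nondegenerate centered normal. For some $c_2>0$ and all large $b$, the wealth factor of this round therefore satisfies
$$\mathbb EF\ge1+\tfrac14\mathbb ED+\tfrac18\mathbb E|D|-O(1/b)\ge1+c_2/\sqrt b.$$

Let $w_\star=1/\log b$, and define $\vartheta\in(0,\alpha)$ by $\vartheta/\alpha+(1-\vartheta)w_\star=1$. Fix a tolerance $\varrho>0$. Play three stages, separated by idle rounds with $w_t=0$.

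1. Use (12) with $R=0$ to end above $1/\alpha$ with probability at least $\vartheta-\varrho$, and within $\varrho$ of $w_\star$ with probability at least $1-\vartheta-\varrho$.
2. Play the round above. Its factor $F$ is independent of the first stage.
3. The current wealth $W$ has finitely many possible values. Use (12) again to reject with conditional probability at least $\min\{1,\alpha W\}-\varrho$.

The Type I error is at least
$$\vartheta+(1-\vartheta)\,\mathbb E\min\{1,\alpha w_\star F\}-O(\varrho).$$
Since $F\le2+\sigma|X|$, Hoeffding's inequality gives $\mathbb E(F-1/(\alpha w_\star))_+=O(1/b)$. The Type I error is thus at least
$$\alpha+(1-\alpha)\alpha w_\star\big(c_2/\sqrt b-O(1/b)\big)-O(\varrho).$$
Taking $\varrho$ small enough proves part 2.

**Part 3.** Take $a=0$, $\chi=\mathbf 1_{[0,1/2]}$ and $w_t=1/(4\sqrt\varepsilon)>1$. Stake $\lambda$ when $\hat\sigma_t=0$, and zero otherwise. The active rounds are predictable, and almost surely there are infinitely many of them.

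Their payoffs are i.i.d. copies of $\max\{V^{\rm raw},-1\}$. This bounded variable has positive mean, because $V^{\rm raw}$ is centered and falls below $-1$ with positive probability. For small $\lambda>0$, the expected log-wealth increment is therefore positive. The strong law of large numbers gives $W_t\to\infty$ almost surely. ∎
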